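# Sparse coding is unique up to low rank when the sparsity is overestimated

Claude

*Autonomous unpublished manuscript*

**Abstract**—Uniqueness theorems for dictionary learning usually assume that the learner knows how many causes are active. We ask what survives when $k$-sparse data are coded with $k+r$ active units and nothing is assumed about the learned dictionary. Let $r\le(1-\varepsilon)k$, and let every $k+O_\varepsilon(r)$ columns of the generating matrix be independent. We prove that no smaller dictionary codes the data, and we determine all dictionaries of the same size that do. Each differs from the true one, after permutation and scaling, by a matrix of rank at most $2r$. All but $3r$ coordinates of the learned code are exact rescaled copies of true causes. The constants $2$ and $3$, the threshold $r=k$, and the order of the independence hypothesis are best possible. The main tool is a combinatorial theorem about matrices with fewer than twice as many rows as columns. It also gives a recovery guarantee for wider dictionaries.

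**Index Terms**—Dictionary learning, sparse coding, identifiability, spark condition, supermodularity

## I. INTRODUCTION

Sparse coding [1] models a signal as $\mathbf y=A\mathbf a$, where $A\in\mathbb R^{n\times m}$ is unknown and $\mathbf a$ is *$k$-sparse*, that is, has at most $k$ nonzero entries. A learner sees $N$ such signals and seeks a dictionary $B\in\mathbb R^{n\times p}$ and sparse codes $\mathbf b_i$ with

$$A\mathbf a_i=B\mathbf b_i,\qquad i=1,\dots,N. \tag{1}$$

Hillar and Sommer [2], [3] considered matrices $A$ obeying the *spark condition*:

$$\text{every } 2k \text{ columns of } A \text{ are linearly independent.} \tag{2}$$

They constructed $\mathbf a_i$ for which (1), with $p=m$ and $k$-sparse $\mathbf b_i$, forces $A=BPD$. Here and below, $P$ is a permutation matrix and $D$ is an invertible diagonal matrix. An earlier theorem [4] had required (2) of $B$ as well. Removing that requirement matters, because a learning rule gives no such guarantee about its output.

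One piece of prior knowledge remains in this theorem: the learner uses the same $k$ as the source. We therefore ask the following.

**Problem 1:** Suppose the $\mathbf b_i$ in (1) are only required to be $(k+r)$-sparse, and $B$ is arbitrary. Which dictionaries and codes can occur?

Uniqueness fails already for $r=1$. Set $B_1=A_1$ and $B_j=A_j-A_1$ for $j>1$. Then

$$A\mathbf a=(a_1+\dots+a_m)B_1+\sum_{j>1}a_jB_j, \tag{3}$$

so one spare unit allows $m-1$ columns of the dictionary to be wrong. Yet the error has rank one, and $m-1$ coordinates of the code are right. We show that for $r<k$ and $p\le m$, every solution behaves in this way, provided that enough columns of $A$ are independent.

The closest earlier result is due to Peng, Kleinberg, and Garg [6, Theorem 1], who identified the threshold $r=k$. They assume that $B$, like $A$, satisfies a lower restricted isometry property, so that every $2(k+r)$ columns of $B$ are independent. From this they deduce by Hall's theorem that $r<k$ implies $p\ge m$. That theorem does not describe the solutions with $p=m$ and $r\ge1$. Garfinkle and Hillar [5] allow noise and an arbitrary $B$ with extra columns, but their learner either knows $k$ or minimizes the total number of nonzero entries. Experiments in [7] show that too large a sparsity budget leads to mixed features.

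As in [2], the difficulty is that $B$ is arbitrary. Under a spark condition on $B$, each column of $A$ has only one sparse code, and these codes assemble into a linear map. Without it, a column may be coded differently in each support that contains it. Most of our work goes into excluding this.

Section II states the theorem and shows that it is sharp. Section III discusses consequences and limitations. Section IV contains the proof and an extension to $p>m$. The combinatorial theorem behind both is proved in the Appendix.

## II. THE RECONSTRUCTION THEOREM

We write $\operatorname{supp}\mathbf a$ for the set of indices at which $\mathbf a$ is nonzero.

**Theorem 1:** For each $0<\varepsilon\le1/2$ there is an integer $C=C(\varepsilon)\ge2$ with the following property. Let $1\le r\le(1-\varepsilon)k$ and $m\ge k+Cr$. There are $k$-sparse $\mathbf a_1,\dots,\mathbf a_N\in\mathbb R^m$ such that, whenever

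- every $k+Cr$ columns of $A\in\mathbb R^{n\times m}$ are independent, and
- (1) holds for some $B\in\mathbb R^{n\times p}$ with $p\le m$ and some $(k+r)$-sparse $\mathbf b_i$,

we have $p=m$ and $A=BM$ for an invertible matrix $M$. Moreover:

1. $|\operatorname{supp}M\mathbf a|\le|\operatorname{supp}\mathbf a|+r$ for every $\mathbf a\in\mathbb R^m$.
2. For almost every $\mathbf a$ on each support of size $k$, the only $(k+r)$-sparse solution of $B\mathbf b=A\mathbf a$ is $\mathbf b=M\mathbf a$.
3. All but at most $3r$ rows of $M$ have exactly one nonzero entry.
4. $\operatorname{rank}(A-BPD)\le2r$ for some $P$ and $D$.

**Remark 1:** Conversely, each invertible $M$ with property 1 gives a solution $B=AM^{-1}$, $\mathbf b_i=M\mathbf a_i$. The theorem thus describes exactly the dictionaries with $p\le m$ that solve (1).

Taking $\varepsilon=1/2$ gives a statement under the hypothesis of [2].

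**Corollary 1:** There is an absolute constant $c>0$ such that, for $1\le r\le ck$ and $m\ge2k$, the conclusions of Theorem 1 hold for every $A$ satisfying (2).

The spark condition on the learned dictionary, assumed in [4] and [6], now becomes a conclusion.

**Corollary 2:** In Theorem 1, if every $s$ columns of $A$ are independent, then so are every $s-3r$ columns of $B$. If $s\ge2k+4r$, then $\mathbf b_i=M\mathbf a_i$ for all $i$.

*Proof:* By property 3, $|\operatorname{supp}M^{-1}\mathbf x|\le|\operatorname{supp}\mathbf x|+3r$ for all $\mathbf x$. If $B\mathbf x=0$, then $M^{-1}\mathbf x\in\ker A$, which gives the first claim. For the second, $M^{-1}\mathbf b_i-\mathbf a_i$ is a $(2k+4r)$-sparse element of $\ker A$. ∎

The next three remarks show that Theorem 1 is sharp.

**Remark 2 (the threshold):** At $r=k$ the theorem fails however many columns of $A$ are independent. For each $s$ there are regular graphs of arbitrarily large degree with no cycle of length at most $s$ [9]. Let $A$ be the signed vertex–edge incidence matrix of such a graph, and let $B$ be the identity. Every $s$ columns of $A$ are independent and every signal has a $2k$-sparse code, but $p/m$ is arbitrarily small.

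**Remark 3 (the hypothesis):** One cannot take $C=1$. If $A$ is a Vandermonde matrix with $n=k+r<m$ rows, then the $n\times n$ identity codes all signals.

**Remark 4 (the constants):** Let $A=I$ and $B=M^{-1}$, where $M$ is the direct sum of an identity matrix and $r$ copies of one of the blocks

$$\begin{pmatrix}1&0&1\\1&1&0\\0&1&1\end{pmatrix},\qquad\begin{pmatrix}1&0&0\\1&1&0\\0&1&1\end{pmatrix}.$$

Each block is invertible and enlarges a support by at most one. The first choice attains the bound $3r$.

For the second, let $Z$ be the row space of $M-PD$, so that $\dim Z=\operatorname{rank}(A-BPD)$. Modulo $Z$, the rows of $M$ and the coordinate vectors form the same multiset up to nonzero scalars. Cancel the rows that are themselves coordinate vectors. Each block $\{x,y,z\}$ then leaves the rows $\mathbf e_x+\mathbf e_y$ and $\mathbf e_y+\mathbf e_z$ and the coordinate vectors $\mathbf e_y$ and $\mathbf e_z$. So $Z$ contains $2r$ vectors, each a remaining row minus a multiple of a remaining coordinate vector.

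These $2r$ vectors are independent. Each $\mathbf e_x$ occurs in only one of them, so a dependency could involve only rows $\mathbf e_y+\mathbf e_z$. But $j$ such rows occupy $2j$ coordinates and cannot be cancelled by $j$ coordinate vectors. Hence the bound $2r$ is attained.

## III. DISCUSSION

When the learner has no surplus columns, the cost of overestimating the sparsity by $r<k$ is proportional to $r$ and does not grow with $m$. In particular, spare active units cannot be traded for a smaller dictionary until the budget doubles, even if the dictionary is degenerate.

The constant in the hypothesis is very large. Our proof gives $C(\varepsilon)=\exp O(\varepsilon^{-2}\log(1/\varepsilon))$, and we do not know the largest $r$ for which (2) alone suffices. We use $N=\binom mk\big((k-1)\binom m{k+r}+1\big)$ samples and have not tried to reduce this number. Noise is not treated.

*Implications for theoretical neuroscience:* In the model of [8], one brain region learns to decode subsampled activity from another. Theorem 1 shows that the two regions need not agree on the level of activity. A receiver of the same size that permits $r$ extra active neurons and succeeds at reconstruction copies the sender neuron by neuron, with at most $3r$ exceptions.

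*Implications for applications:* Learned dictionaries are often compared column by column. Equation (3) shows that this test can fail for nearly every column when nearly every code coordinate is exact. If the sparsity may have been overestimated, it is safer to compare activations, or to compare columns modulo a subspace of small dimension.

## IV. PROOF OF THEOREM 1

Let $[m]=\{1,\dots,m\}$. We write $\mathbb R^S$ for the vectors supported in $S$, and $\langle A_S\rangle$ for the span of the columns of $A$ indexed by $S$. The support of a subspace is the union of the supports of its vectors. To tell the two matrices apart, we call the columns of $B$, and their indices, *atoms*.

A *cover* is a pair $(S,T)$ with

$$|S|=k,\qquad |T|\le k+r,\qquad\langle A_S\rangle\subseteq\langle B_T\rangle .$$

We say that $B$ *covers* $A$ if every $k$-set $S\subseteq[m]$ belongs to a cover. The samples will be chosen to force this.

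Consider first the easy case in which all $m$ columns of $A$ are independent. If $B$ covers $A$ and $p\le m$, then the columns of $B$ are a basis for the range of $A$. So $A=BM$ with $M$ invertible, and $M\mathbf a$ is the only code for $A\mathbf a$. The following proposition finishes this case.

**Proposition 1:** Let $r<k$ and $m>k+r$. Suppose that $M\in\mathbb R^{m\times m}$ is invertible and that every $k$ of its columns are jointly supported on at most $k+r$ rows. Then $M$ has properties 1 and 3 of Theorem 1, and $\operatorname{rank}(M-PD)\le2r$ for some $P$ and $D$.

*Proof:* Since $\det M\ne0$, we may permute the rows so that the diagonal has no zero entry. We claim:

$(*)$ If each row indexed by a set $W$ has a nonzero entry in a column outside $W$, then $|W|\le r$.

Otherwise, keep $r+1$ of these rows and choose one such column for each. Since $r+1\le k\le m-r-1$, the chosen columns lie in a $k$-set $S$ that avoids the $r+1$ row indices. The columns in $S$ meet those rows and also the $k$ rows in $S$, a contradiction.

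Applying $(*)$ to $W=\operatorname{supp}M\mathbf a\setminus\operatorname{supp}\mathbf a$ gives property 1.

For property 3, join each row index $t$ that has a nonzero off-diagonal entry to the column index of one such entry. Each component of the resulting graph has at most one cycle, so the graph is 3-colorable. By $(*)$, each color class contains at most $r$ of these indices $t$.

Finally, form the graph in which distinct $i$ and $j$ are adjacent when $M_{ij}\ne0$ or $M_{ji}\ne0$. By $(*)$, it has no $r+1$ disjoint edges. The Tutte–Berge formula [10] says that in such a graph one can delete a vertex set $X$ so that the remaining components $V_j$ satisfy

$$|X|+\sum_j\lfloor|V_j|/2\rfloor\le r.$$

Let $M_j$ be the principal submatrix on $V_j$. It has no zero row, so there is a vector $\mathbf v$ such that neither $\mathbf v$ nor $M_j\mathbf v$ has a zero entry. Put $D_{ii}=(M_j\mathbf v)_i/v_i$ for $i\in V_j$, and $D_{ii}=1$ for $i\in X$. Deleting the rows and columns in $X$ from $M-D$ leaves a block diagonal matrix with singular blocks. Hence

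$$\operatorname{rank}(M-D)\le2|X|+\sum_j(|V_j|-1)\le2r.\qquad ∎$$

In general $A$ has a large kernel, and the existence of $M$ is the main issue. We first show that the atoms are sparse combinations of columns of $A$ modulo a small subspace (Proposition 2). We then remove the subspace and construct $M$ (Proposition 3). Several steps choose a maximizer of a supermodular function, a standard device in the theory of principal partitions [11].

Fix integers $\kappa\ge1$, $u\ge2$ and $1\le K\le k$ such that

$$1-\frac rK\ge\frac1\gamma+\frac6u,\qquad\text{where }\gamma=\kappa+\tfrac12. \tag{4}$$

Put $\lambda=u^u$ and $\omega=(2\kappa+1)(\kappa+1)$, so that $1/\gamma-1/\omega=1/(\kappa+1)$. For Theorem 1 we take

$$K=\min(k,2r),\qquad\kappa=\lceil2/\varepsilon\rceil,\qquad u=\lceil12/\varepsilon\rceil. \tag{5}$$

These values satisfy (4), since $1-r/K\ge\varepsilon$. Also $K\ge2$.

For a set $Q$ of atoms and a set $J$ of columns, define

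$$\nu(Q,J)=\dim\{\mathbf x\in\mathbb R^Q:B\mathbf x\in\langle A_J\rangle\}.$$

Call $Q$ *free* if $\nu(Q,J)\le|J|/\gamma$ for every $J$. The empty set is free, and subsets of free sets are free. A free set $Q$ *captures* the atom $t$ if $t\in Q$ or if $Q\cup\{t\}$ is not free.

**Lemma 1:** Let $Q$ be free, and suppose that every $2\omega(|Q|+1)$ columns of $A$ are independent.

(a) There is a set $J_0$ with $|J_0|\le\omega|Q|$ such that each atom $t$ captured by $Q$ satisfies $B_t\in\langle B_Q\rangle+\langle A_{J_0\cup J_t}\rangle$ for some $J_t$ with $|J_t|\le\kappa$.

(b) $Q$ captures at most $4\omega|Q|$ atoms of any free set.

*Proof:* Let $J_0$ maximize $\omega\nu(Q,J)-|J|$. The maximum is nonnegative, so $|J_0|\le\omega|Q|$.

Let $t\notin Q$ be captured, and choose $J$ with $\nu(Q\cup\{t\},J)>|J|/\gamma\ge\nu(Q,J)$. Then $B_t\in\langle B_Q\rangle+\langle A_J\rangle$. Also $|J|<\gamma(|Q|+1)$ and $\nu(Q,J)>|J|/\gamma-1$. The columns in $J\cup J_0$ are independent, so $\langle A_J\rangle\cap\langle A_{J_0}\rangle=\langle A_{J\cap J_0}\rangle$. Therefore

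$$\frac{|J\setminus J_0|}\omega\ge\nu(Q,J\cup J_0)-\nu(Q,J_0)\ge\nu(Q,J)-\nu(Q,J\cap J_0)>\frac{|J\setminus J_0|}\gamma-1.$$

This gives $|J\setminus J_0|<\kappa+1$, proving (a).

For (b), suppose $Q$ captures $v$ atoms of a free set $Q'$. Let $J$ be the union of $J_0$ and their sets $J_t$. Modulo $\langle A_J\rangle$, these $v$ atoms span at most $|Q|$ dimensions. So

$$v-|Q|\le\nu(Q',J)\le(\omega|Q|+\kappa v)/\gamma,$$

and $v\le2(\gamma+\omega)|Q|\le4\omega|Q|$. ∎

The next proposition allows $d$ surplus atoms. Theorem 1 needs only $d=0$ and $\Lambda=2$.

**Proposition 2:** There is an integer $c_0=c_0(\kappa,u)$ with the following property. Let $\Lambda\ge2$ and $d\ge0$ be integers, and put $s=c_0\Lambda^{2u}K$. Suppose that $m\ge k+s$, that every $k+s$ columns of $A$ are independent, and that $B$ covers $A$ with $p\le m+d$.

Then for each $k$-set $S_1$ there are a subspace $H\supseteq\langle A_{S_1}\rangle$ of dimension at most $k+s$, a set $R$ of atoms, and $\kappa$-sparse vectors $\boldsymbol\ell_t\in\mathbb R^{[m]\setminus S_1}$ such that

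$$B_t-A\boldsymbol\ell_t\in H\qquad\text{for all }t\notin R. \tag{6}$$

Moreover, the codimension $\mu$ of $L=\operatorname{Span}\{\boldsymbol\ell_t:t\notin R\}$ in $\mathbb R^{[m]\setminus S_1}$ satisfies

$$|R|-d\le\mu\le\max(d/\Lambda,\ s). \tag{7}$$

*Proof:* Set

$$\Xi=(1000\lambda\Lambda)^{2u},\quad\sigma=4\omega\Xi K,\quad h=(\omega+1)\sigma+r,\quad\tau=8\lambda(h+K)+2K.$$

Since $r<K$, we can choose $c_0$ so that $s\ge\max(2\omega\sigma,\ \kappa\tau,\ 16\lambda h)$.

Throughout the proof we work modulo $\langle A_{S_1}\rangle$ and discard the columns in $S_1$. Freeness and Lemma 1 refer to this quotient, and the $H$ of the statement is the preimage of the space constructed below. In the quotient, every $s$ columns of $A$ are independent. Also, every $K$ columns lie in the span of at most $K+r$ atoms. To see this, extend them to a $k$-set by $k-K$ elements of $S_1$ and take a cover $(S,T)$. The image of $\langle B_T\rangle$ has dimension at most $K+r$.

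*Step 1: Construction.* Fix a cover $(S_1,T_1)$. Then $|T_1|\ge k$, and $\langle B_{T_1}\rangle$ has dimension at most $r$ in the quotient.

As in the proof of the sunflower lemma [12], we use a maximal disjoint family. Let $R$ be the union of a maximal family of disjoint free sets of size $\sigma$ in $[p]\setminus T_1$. Let $Q_0$ be a maximal free subset of $[p]\setminus(T_1\cup R)$. Then $|Q_0|<\sigma$, and $Q_0$ captures every atom outside $T_1\cup R$.

With $J_0$ from Lemma 1(a), put $H=\langle B_{Q_0\cup T_1}\rangle+\langle A_{J_0}\rangle$. Then $\dim H\le h$, and (6) holds with $\boldsymbol\ell_t=0$ for $t\in T_1$. Since $\dim L\le p-k-|R|$, the first inequality in (7) follows.

Suppose the second inequality fails. Then $\mu>s$ and $|R|\le2\Lambda\mu$. Choose a set $I$ of $\mu$ columns with $\mathbb R^I\cap L=0$. We will show that there are too few atoms to code all $K$-subsets of $I$.

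*Step 2: Cores.* For atoms $Y$ and columns $J$, let

$$\zeta(Y,J)=\dim\{\mathbf c\in\mathbb R^J:A\mathbf c\in\langle B_Y\rangle\}.$$

Adding an atom to $Y$ raises $\zeta$ by at most one. Call $(\Gamma,J)$ *admissible* if $\Gamma\subseteq[p]\setminus R$, $J\subseteq I$, and its *size* $|\Gamma|+|J|$ is at most $\tau$.

For such a pair, let $L_\Gamma=\operatorname{Span}\{\boldsymbol\ell_t:t\in\Gamma\}$. The space $\mathbb R^J\oplus L_\Gamma$ has support of size at most $\kappa\tau\le s$, so $A$ is injective on it. Since $\langle B_\Gamma\rangle\subseteq AL_\Gamma+H$, we get $\zeta(\Gamma,J)\le h$.

Let $(\Gamma_*,J_*)$ maximize $8\lambda\zeta(\Gamma,J)-|\Gamma|-|J|$ over admissible pairs. Its size is at most $8\lambda h$. For each $Q\subseteq R$ with $|Q|\le K$, let $(\Gamma_Q,J_Q)$ maximize

$$4\lambda\zeta(Q\cup\Gamma,J)-|\Gamma|-|J| \tag{8}$$

over admissible pairs with $\Gamma\supseteq\Gamma_*$ and $J\supseteq J_*$. If its size exceeds that of $(\Gamma_*,J_*)$ by $z$, the two maximality properties give

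$$\frac z{4\lambda}\le\zeta(Q\cup\Gamma_Q,J_Q)-\zeta(Q\cup\Gamma_*,J_*)\le|Q|+\zeta(\Gamma_Q,J_Q)-\zeta(\Gamma_*,J_*)\le K+\frac z{8\lambda}.$$

Thus $z\le8\lambda K$. In particular, $\operatorname{core}(Q):=J_Q\setminus J_*$ has at most $8\lambda K$ elements, and $(\Gamma_Q,J_Q)$ has size at most $\tau-2K$.

*Step 3: Every support meets a core.* Call a set $Q\subseteq R$ with $|Q|\le K$ *degenerate* if $\nu(Q,J)\ge K/\gamma+K/u$ for some $J$ with $|J|\le K$. We claim that for each $K$-set $S\subseteq I\setminus J_*$ there is a $Q\subseteq R$ with $|Q|\le K$ such that either

$$|S\cap\operatorname{core}(Q)|\ge|Q|+\frac{2K}{3u}, \tag{9}$$

or

$$|S\cap\operatorname{core}(Q)|\ge|Q|\quad\text{and } Q\text{ is degenerate.} \tag{10}$$

Write $A_S=B_TX$ with $|T|\le K+r$. The matrix $X$ is injective because $A_S$ is. Let $V\subseteq\mathbb R^S$ be the subspace given by Theorem 3 in the Appendix. Put $J=\operatorname{supp}V$, and split $\operatorname{supp}XV$ into its part $Q$ in $R$ and its part $\Gamma$ outside $R$. By that theorem and (4),

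$$|Q|+|\Gamma|\le|J|\le K,\qquad\dim V\ge K/\gamma+2K/u.$$

Let $\Delta=J\setminus J_Q$. The pair $(\Gamma_Q\cup\Gamma,J_Q\cup J)$ is admissible. The space measured by $\zeta(Q\cup\Gamma_Q\cup\Gamma,J_Q\cup J)$ contains $V$. It also contains the space measured by $\zeta(Q\cup\Gamma_Q,J_Q)$, whose vectors vanish on $\Delta$. So passing to the larger pair raises $\zeta$ by at least the dimension of the projection of $V$ onto $\mathbb R^\Delta$, which is at least $|\Delta|/\lambda$. Maximality in (8) gives $4|\Delta|\le|\Delta|+|\Gamma|$. Hence

$$|S\cap\operatorname{core}(Q)|\ge|J|-|\Gamma|/3\ge|Q|+2|\Gamma|/3.$$

If $|\Gamma|\ge K/u$, then (9) holds. Otherwise, the vectors of $XV$ that vanish on $\Gamma$ show that $\nu(Q,J)\ge\dim V-|\Gamma|\ge K/\gamma+K/u$, and (10) holds.

*Step 4: Degenerate sets are rare.* The empty set is not degenerate. If $R\neq\emptyset$, draw $q\le K$ atoms independently and uniformly from $R$. Starting from the empty set, build a free set $Q^\circ$ by keeping each drawn atom unless the current set captures it.

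Since $R$ is a disjoint union of free sets of size $\sigma$, Lemma 1(b) bounds the conditional probability of each capture by $4\omega K/\sigma=1/\Xi$. If the draws list a degenerate set $Q$ without repetition, there are at least $K/u$ captures, because

$$\nu(Q,J)\le\nu(Q^\circ,J)+|Q\setminus Q^\circ|\le K/\gamma+|Q\setminus Q^\circ|.$$

The number of degenerate $q$-sets is therefore at most $2^K\Xi^{-K/u}|R|^q/q!$.

*Step 5: Counting.* We have $|I\setminus J_*|\ge\mu/2\ge K$ and $\theta:=16\lambda K/\mu\le1/\Xi$. A uniformly random $K$-subset of $I\setminus J_*$ has at least $j$ elements in a given core with probability at most $2^K\theta^j$. By Step 3 and a union bound,

$$1\le2^K\Big(\Xi^{-2K/(3u)}+2^K\Xi^{-K/u}\Big)\sum_{q=0}^K\frac{(|R|\theta)^q}{q!}.$$

Since $|R|\theta\le32\lambda\Lambda K$, the sum is at most $(32e\lambda\Lambda)^K$. The expression in parentheses is at most $3^K(1000\lambda\Lambda)^{-K}$. So the right side is at most $(192e/1000)^K<1$. This contradiction proves (7). ∎

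**Proposition 3:** Let $1\le r\le(1-\varepsilon)k$ and $m\ge k+Cr$, where $C=C(\varepsilon)$ is large enough. Suppose every $k+Cr$ columns of $A$ are independent and $B$ covers $A$ with $p\le m$. Then $p=m$, and $A=BM$ for an invertible $M$ such that, for every cover $(S,T)$,

$$\mathbf a\in\mathbb R^S,\quad\mathbf x\in\mathbb R^T,\quad B\mathbf x=A\mathbf a\quad\Longrightarrow\quad\mathbf x=M\mathbf a. \tag{11}$$

*Proof:* Use the parameters (5). The implied constants below depend only on $\varepsilon$, and $C$ is chosen after all of them.

Fix a $k$-set $S_1$. Call a vector or subspace *thin* if its support has $O(K)$ elements outside $S_1$. Since $K\le2r$, the matrix $A$ is injective on each thin subspace that occurs below.

Proposition 2, with $d=0$ and $\Lambda=2$, gives $|R|=O(K)$. We can therefore write

$$B=AU_0+E,\qquad\rho:=\operatorname{rank}E=O(K),$$

where each column of $U_0$ has at most $\kappa$ nonzero entries outside $S_1$. The range of $E$ lies in the sum of $\langle B_R\rangle$ and a complement of $\langle A_{S_1}\rangle$ in $H$.

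Call a cover $(S,T)$ *near* $S_1$ if $|S\setminus S_1|\le K$. We claim that $U_0\mathbb R^T$ is then thin. For $t\in T$, let $\mathbf v_t$ be column $t$ of $U_0$ with its entries in $S_1$ set to zero. Modulo $\langle A_{S_1}\rangle$, the vectors $A\mathbf v_t$ lie in the image of $\langle B_T\rangle+\operatorname{range}E$, which has dimension at most $g=K+r+\rho$. Any $g+1$ of the $\mathbf v_t$ span a thin space, so they are dependent. Hence at most $g$ of them span all the others, and their joint support has size at most $\kappa g$. This proves the claim.

Let $L'=U_0(\ker E)$, and let $I$ be any set of at most $\rho+1$ columns with $\mathbb R^I\cap L'=0$. Split $I$ into $O(1)$ groups of size at most $K$, and place each group in a cover near $S_1$. These covers supply vectors $\mathbf x_i$ with $B\mathbf x_i=A_i$ for $i\in I$. By the claim, the vectors $\mathbf z_i=\mathbf e_i-U_0\mathbf x_i$ span a thin space. Also $A\mathbf z_i=E\mathbf x_i$.

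If $\sum c_iE\mathbf x_i=0$, then $\sum c_i\mathbf z_i=0$. So $\sum c_i\mathbf e_i=U_0\sum c_i\mathbf x_i\in L'$, and every $c_i$ is zero. The $E\mathbf x_i$ are thus independent, and $|I|\le\rho$. It follows that $L'$ has codimension at most $\rho$, whence

$$m-\rho\le\dim L'\le p-\rho.$$

Therefore $p=m$, and we may take $|I|=\rho$. Then $\mathbb R^m=\mathbb R^I\oplus L'$, and the $\mathbf x_i$ are a basis of a complement of $\ker E$.

Define $U$ to equal $U_0$ on $\ker E$ and to send $\mathbf x_i$ to $\mathbf e_i$. Then $AU=B$, and $U$ is onto. Put $M=U^{-1}$. The range of $U-U_0$ is the thin space spanned by the $\mathbf z_i$. So if the cover in (11) is near $S_1$, then $U\mathbf x-\mathbf a$ is a thin vector in $\ker A$, and it is zero.

It remains to see that $M$ does not depend on $S_1$. Let $S_1$ and $S_1'$ differ by one exchange. Since $K\ge2$, each index $i$ lies in a cover that is near both. By (11) for that cover, the two matrices have the same $i$th column. Any two $k$-sets are joined by a sequence of exchanges, so all the matrices agree. Taking $S_1=S$ now proves (11) for every cover. ∎

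*Proof of Theorem 1:* We choose the samples as in [3]. On each $k$-set $S$, place $(k-1)\binom m{k+r}+1$ vectors $(1,t,\dots,t^{k-1})$ with distinct $t>0$. By the pigeonhole principle, $k$ of them receive codes supported in a common set of size at most $k+r$. These $k$ vectors span $\mathbb R^S$, so $B$ covers $A$.

Proposition 3 gives $p=m$ and $A=BM$. By (11), $M\mathbb R^S\subseteq\mathbb R^T$ for each cover $(S,T)$. Proposition 1 now gives properties 1 and 3. It also gives property 4, since $A-BPD=B(M-PD)$.

For property 2, fix $S$. If $|T|\le k+r$ and $(S,T)$ is not a cover, then $\{\mathbf a\in\mathbb R^S:A\mathbf a\in\langle B_T\rangle\}$ is a proper subspace of $\mathbb R^S$. For $\mathbf a$ outside these finitely many subspaces, (11) applies to every $(k+r)$-sparse code of $A\mathbf a$. ∎

Proposition 2 also applies to a learner that overestimates both $k$ and $m$. The number of features it loses is a small fraction of its surplus width.

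**Theorem 2:** There is an absolute integer constant $C'$ with the following property. Let $1\le r\le k/4$, let $\Lambda\ge2$ and $d\ge0$ be integers, put $s'=\Lambda^{C'}r$, and let $m\ge k+s'$. There are $k$-sparse $\mathbf a_1,\dots,\mathbf a_N$ such that the following holds.

Suppose every $k+s'$ columns of $A$ are independent, and (1) holds with $p=m+d$ and $(k+r)$-sparse $\mathbf b_i$. Then there is a subspace $H$ of dimension at most $k+s'/2$ such that all but at most $d/\Lambda$ columns of $A$ either lie in $H$ or agree modulo $H$ with nonzero multiples of distinct atoms.

*Proof:* Choose the samples as above, with $\binom{m+d}{k+r}$ in place of $\binom m{k+r}$, so that $B$ covers $A$. The values $K=4r$, $\kappa=1$, $u=72$ satisfy (4). Choose $C'$ so that $s'\ge4s$, where $s$ is the number in Proposition 2.

Each $\boldsymbol\ell_t$ is now a multiple of a coordinate vector. So for all but $\mu$ indices $i\notin S_1$, some $\boldsymbol\ell_t$ is a nonzero multiple of $\mathbf e_i$, and (6) matches $A_i$ with $B_t$. If $\mu>d/\Lambda$, then $\mu\le s$ by (7), and we add the $\mu$ unmatched columns to $H$. ∎

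**Remark 5:** The dependence on $d$ cannot be dropped. Let the columns of $A$ be independent. For each $k$-set $S$, take a further independent vector $\mathbf h_S$, and use the atoms $\mathbf h_S$ and $A_i+\mathbf h_S$ for $i\in S$. This dictionary covers $A$ with $r=1$. Suppose every $A_i$ is a multiple of an atom modulo $H$, and the atoms used with nonzero coefficients come from $j$ sets $S$. Then $j\le\dim H$ and $m\le\dim H+(k+1)j$, so $\dim H\ge m/(k+2)$. We do not know whether Theorem 2 extends to all $r\le(1-\varepsilon)k$.

## APPENDIX
## SUBSPACES ON WHICH SUPPORT DOES NOT GROW

Let $X$ have $K$ columns and $K+r$ rows. Setting $r$ outputs to zero gives a subspace $V$ with $|\operatorname{supp}XV|\le K$. But this may also force some inputs to vanish, or tie many inputs to a few degrees of freedom. The next theorem balances the two supports without creating such ties, at almost no further cost in dimension.

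**Theorem 3:** Let $X$ be a real matrix with $K$ columns and at most $K+r$ rows, and let $u\ge2$ be an integer. There is a subspace $V\subseteq\mathbb R^K$ such that:

(a) $\dim V\ge K-r-4K/u$;

(b) $|\operatorname{supp}XV|\le|\operatorname{supp}V|$;

(c) for every $\Delta\subseteq\operatorname{supp}V$, the projection of $V$ onto $\mathbb R^\Delta$ has dimension at least $|\Delta|/u^u$.

*Proof:* We work in the dual of $\mathbb R^K$. Color the $K$ coordinate functionals blue and the rows of $X$ red, counting with multiplicity. For a subspace $Z$, let $\beta(Z)$ be the number of blue vectors in $Z$, and put

$$w(Z)=\#\{\text{red vectors outside }Z\}-\#\{\text{blue vectors outside }Z\}.$$

Then $w(0)\le r$. We will take $V$ to be the annihilator of some $Z$, so that (b) reads $w(Z)\le0$.

For $1\le l\le u+1$, put $f_l(Z)=\beta(Z)-u^l\dim Z$. Call $Z$ *$l$-closed* if $f_l(F)\le f_l(Z)$ for all subspaces $F\supseteq Z$. If $Z$ is $l$-closed for some $l\le u$, then (c) holds: take $F$ to be the span of $Z$ and the blue vectors indexed by $\Delta$. The zero space is $l$-closed for every $l$, and an $l$-closed space is $(l+1)$-closed.

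The function $f_l$ is supermodular:

$$f_l(F+Z)+f_l(F\cap Z)\ge f_l(F)+f_l(Z).$$

Given a subspace $W$, let $F=\operatorname{cl}_l(W)$ have least dimension among the maximizers of $f_l$ over subspaces containing $W$. It is $l$-closed. If $Z\supseteq W$ is also $l$-closed, then supermodularity gives $f_l(F\cap Z)\ge f_l(F)$, so $F\subseteq Z$. Thus $\operatorname{cl}_l(W)$ is the smallest $l$-closed space containing $W$. It increases with $W$ and decreases with $l$. Since $f_l(F)\ge f_l(W)$,

$$\dim\operatorname{cl}_l(W)\le\dim W+K/u^l. \tag{12}$$

We now choose vectors $q_1,q_2,\dots$ that lower $w$ at all $u+1$ scales simultaneously. Write $Z_j^l=\operatorname{cl}_l(\operatorname{Span}\{q_1,\dots,q_j\})$, and put $j_0=r+\lfloor3K/u\rfloor$. By (12), the annihilator of $Z_j^l$ satisfies (a) whenever $j\le j_0$. If $w(Z^1_{j-1})\le0$ at some step $j\le j_0$, we are therefore done.

Suppose instead that $w(Z^1_{j-1})>0$. The complement of any subspace $Z$ is partitioned into *classes* $(Z+\mathbb Rq)\setminus Z$. Some class for $Z^1_{j-1}$ contains more red vectors than blue. Since $Z^2_{j-1}\subseteq Z^1_{j-1}$, this class is a union of classes for $Z^2_{j-1}$, and one of those also has more red vectors than blue. Continue in this way to $Z^{u+1}_{j-1}$, and take $q_j$ in the last class. For every $l$, the space $Y_j^l=Z_{j-1}^l+\mathbb Rq_j$ then satisfies

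$$Z_{j-1}^l\subsetneq Y_j^l\subseteq Z_j^l,\qquad w(Y_j^l)\le w(Z_{j-1}^l)-1.$$

Assume that all $j_0$ steps are completed, and write $Z^l=Z^l_{j_0}$. Let $\Omega_l$ be the set of blue vectors lying in $Z_j^l\setminus Y_j^l$ for some $j$. These are the blue vectors absorbed by taking closures at scale $l$. We have

$$w(Z^l)\le r-j_0+|\Omega_l|. \tag{13}$$

It suffices to find $l\le u$ with $|\Omega_l|\le3K/u$.

Fix $l\le u$, let $F=Z^{l+1}$, and put $e_j=\dim(F\cap Z_j^l)-\dim(F\cap Y_j^l)$. Since $q_j\in F$, each inclusion $F\cap Z_{j-1}^l\subseteq F\cap Y_j^l$ is strict. Hence, by (12),

$$\sum_je_j\le\dim F-j_0\le K/u^{l+1}.$$

The blue vectors of $F\cap(Z_j^l\setminus Y_j^l)$ lie in $Y_j^l+(F\cap Z_j^l)$. This space has dimension $e_j+1$ over the $l$-closed space $Z_{j-1}^l$. So there are at most $u^l(e_j+1)$ such vectors, and there are none if $e_j=0$. In both cases their number is at most $2u^le_j$. Summing over $j$ gives

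$$|\Omega_l\cap Z^{l+1}|\le2K/u.$$

The other members of $\Omega_l$ lie in $Z^l\setminus Z^{l+1}$. These $u$ sets are disjoint, so one of them contains at most $K/u$ blue vectors. For that $l$ we have $|\Omega_l|\le\lfloor3K/u\rfloor$, and (13) gives $w(Z^l)\le0$. The annihilator of $Z^l$ is the required subspace. ∎
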